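# The distance correlation $t$-test at arbitrarily small significance levels

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** primary 62G10; secondary 62H20, 60F10, 60B20

**Keywords:** Distance correlation, High dimension, Relative error, Local limit theorem, Multiple testing, Wishart matrix

## Abstract

The distance correlation $t$-test of Székely and Rizzo can return $p$-values far below the resolution of a permutation test on the same $n$ observations. The weak limit theorem behind the test says nothing about such values. We determine when they are accurate. Suppose that $\mathbf X\in\mathbb R^p$ and $\mathbf Y\in\mathbb R^q$ are independent, and that each has independent, uniformly sub-Gaussian coordinates with uniformly bounded densities. If $n^3/\sqrt{pq}$ is below a constant, the size of the test is $\alpha\{1+O(n^3/\sqrt{pq})\}$, simultaneously for every level $\alpha\in(0,1)$. We find the leading term of this error. It follows that, as both dimensions diverge, the relative error vanishes uniformly over all levels and all sample sizes up to $n$ if and only if $n^6=o(pq)$. If $n^6/p$ is small, the second sample may be arbitrary, provided that its centered distance matrix is nonzero. The relative error is then $O(n^3/\sqrt p)$, and this order is also sharp. The proofs rest on a local limit theorem for non-Gaussian Gram matrices in the range $n^3\le cp$.

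## 1. Introduction

Studies in genomics and imaging often record thousands of features on a handful of subjects, and then test a great many hypotheses. Each test must be carried out at a very small level. A permutation test on $n$ subjects cannot resolve levels below $1/n!$, so a smaller $p$-value has to come from the far tail of an approximating distribution. In this work we determine when that tail can be trusted for the distance correlation $t$-test.

### 1.1. Overview and background

Distance correlation was introduced by Székely, Rizzo and Bakirov [16]. Székely and Rizzo [14] defined a bias-corrected version $\mathcal R_n^*$ and a transformation $\mathcal T_n$ of it. For fixed $n$ and growing dimensions, they obtained a Student limit for $\mathcal T_n$ with $n(n-3)/2-1$ degrees of freedom. Their test thus treats $n$ subjects as if they supplied about $n^2/2$ independent normal observations.

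Zhu, Zhang, Yao and Shao [20] extended the limit to weakly dependent coordinates and to slowly growing $n$. Gao, Fan, Lv and Shao [8] allowed sample size and dimension to diverge freely. For Gaussian data, they bounded the error of the normal approximation by $O(n^{-1/5}+(pq)^{-1/5})$. Han and Shen [10] proved central limit theorems under alternatives, and Edelmann [6] studied approximations to the null law for general distances. Neither a weak limit nor a bound on the absolute error justifies a $p$-value that is much smaller than that error. We know of no earlier bound on the relative error of this test in the far tail.

Such bounds usually hold in a restricted range. For the ordinary Student statistic, the normal approximation has small relative error at critical values of order $o(n^{1/6})$ [13]. This limits the number of hypotheses that can be tested together [7]. For fixed $n$, the extreme tail differs from the Student tail by a constant factor that depends on the parent density [19].

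For the distance correlation $t$-test, we show that the level need not be restricted at all. The restriction falls on the sample size, which must not be too large. Suppose, for example, that each vector has iid sub-Gaussian coordinates with a bounded density, that $n,p,q\to\infty$, and that $n^6=o(pq)$. Then, under independence and uniformly in $0<\alpha<1$,

$$
\frac{P\{\text{the level }\alpha\text{ test rejects}\}}{\alpha}
=1+\frac{n^3}{6\sqrt{pq}}\,\big\{(r_\alpha)_+^3+o(1)\big\},
\tag{1.1}
$$

where $r_\alpha$ is the critical value of $\mathcal R_n^*$. We also give finite-sample bounds for $n\ge4$, including one that makes no distributional assumption about $\mathbf Y$.

The main tool concerns Gram matrices. For normal data, Jiang and Li [11] and Bubeck, Ding, Eldan and Rácz [3] showed that the Gram matrix is close to a Gaussian matrix in total variation when $n^3=o(p)$. The latter authors showed, by counting signed triangles, that this range is optimal. Bubeck and Ganguly [4] treated log-concave entries, with the diagonal removed and at the cost of logarithmic factors. Proposition 1 below reaches the range $n^3=o(p)$ for all sub-Gaussian entries with bounded densities, and it estimates the density pointwise with a relative error.

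Our proofs use exponential tilting as in the saddlepoint method [5], and the symmetrization of Götze [9]. The reduction of an extreme Student tail to a density along a ray is classical; see [19].

### 1.2. Preliminaries and notation

Let $(\mathbf X_i,\mathbf Y_i)$, $i=1,\dots,n$, be iid copies of $(\mathbf X,\mathbf Y)$, where $n\ge4$. Put

$$
\nu=\frac{n(n-3)}2,\quad D=\frac{n(n+1)}2,\quad
\delta=\sqrt{\frac{n^3}{p}},\quad \varepsilon=\frac{n^3}{\sqrt{pq}},\quad L=p^{1/3}.
$$

We identify symmetric $n\times n$ matrices with points of $\mathbb R^D$. The inner product is $\langle x,y\rangle=\sum_{i\le j}x_{ij}y_{ij}$, and $|x|$ is the Euclidean norm. We also use the norm

$$
\|x\|=\|x\|_{\rm op}+\Big(\sum_i |x_{ii}|^2\Big)^{1/2}.
$$

Thus $\|x\|\le3|x|$ and $|x|\le\sqrt n\,\|x\|$. For complex matrices, the inner product is extended bilinearly. A cubic form and its symmetric trilinear form are denoted by the same letter. The vector $G$ is standard normal in $\mathbb R^D$, with density $\varphi$.

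Let $\mathcal H$ be the $\nu$-dimensional space of symmetric matrices with zero diagonal and zero row sums, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Write $\mathbb S=\{w\in\mathcal H:|w|^2=\nu\}$, and let $\omega$ be the uniform distribution on $\mathbb S$.

The letters $c$ and $C$ denote positive constants that depend only on the number $M$ in Condition A below, unless stated otherwise. We write $s\lesssim t$ for $s\le Ct$, and $s\asymp t$ if also $t\lesssim s$. The symbol $O^*(t)$ denotes a quantity of modulus at most $Cte^{Ct}$. A random variable $U$ is called *subexponential* if $Ee^{c|U|}\le C$.

Section 2 contains the definitions and Section 3 the main results. Applications follow in Section 4 and a summary in Section 5. The proofs are in the Appendix.

## 2. Definitions and motivation

### 2.1. The modified distance correlation statistic

Let $\mathbf a=(|\mathbf X_i-\mathbf X_j|)$ and $\mathbf b=(|\mathbf Y_i-\mathbf Y_j|)$. The projections $\Pi\mathbf a$ and $\Pi\mathbf b$ are the $\mathcal U$-centered distance matrices of [15]; see also [18]. When they are nonzero, put

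$$
W_X=-\sqrt\nu\,\frac{\Pi\mathbf a}{|\Pi\mathbf a|},\qquad
W_Y=-\sqrt\nu\,\frac{\Pi\mathbf b}{|\Pi\mathbf b|}.
$$

The statistics of [14] are

$$
\mathcal R_n^*=\frac{\langle W_X,W_Y\rangle}{\nu},\qquad
\mathcal T_n=\sqrt{\nu-1}\,\frac{\mathcal R_n^*}{\sqrt{1-(\mathcal R_n^*)^2}}.
$$

The test rejects when $\mathcal T_n>t_\alpha$, the upper $\alpha$ quantile of the Student law with $\nu-1$ degrees of freedom. Equivalently, it rejects when $\mathcal R_n^*>r_\alpha=t_\alpha(\nu-1+t_\alpha^2)^{-1/2}$.

If $W_X$ had the law $\omega$ and were independent of $W_Y$, the Student law would be exact. In that case $\mathcal R_n^*$ would have the density $b_\nu(r)\propto(1-r^2)^{(\nu-3)/2}$ on $(-1,1)$.

For a vector with a density, the centered matrix is almost surely nonzero. Indeed, it vanishes only if the three sums of opposite distances among the first four observations are equal, which is a null event.

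### 2.2. Conditions on the coordinates

**Condition A.** After a translation and a rotation, the coordinates $X_1,\dots,X_p$ of $\mathbf X$ are independent and have mean zero. Their densities are bounded by $M$, and $E\exp(X_k^2/M^2)\le2$ for all $k$.

The coordinates need not be symmetric or identically distributed. Normal vectors qualify when their covariance eigenvalues stay in a fixed compact subset of $(0,\infty)$.

Under Condition A, $\sigma_k^2=EX_k^2\asymp1$ and $\operatorname{Var}(X_k^2)\asymp1$. The statistics are scale invariant, so we normalize by $\sum_k\sigma_k^4=p$. This changes $M$ by a bounded factor. Put

$$
\tau=\frac1p\sum_k\sigma_k^2,\qquad
\beta^2=\frac1p\sum_k\operatorname{Var}(X_k^2),\qquad
\eta=\frac1{4\tau\sqrt p}.
$$

Let $\zeta_k$ be the matrix with off-diagonal entries $X_{ik}X_{jk}$ and diagonal entries $(X_{ik}^2-\sigma_k^2)/\beta$. The standardized Gram matrix

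$$
Z=p^{-1/2}\sum_{k=1}^p\zeta_k
$$

has mean zero and identity covariance in $\mathbb R^D$.

**Definition 1.** Let $\Sigma$ be the covariance matrix of $\mathbf X$, and let $\rho$ be distributed as $(\chi^2_\nu/\nu)^{1/2}$. The *cubic correction* of $\mathbf X$ is

$$
K_X(w)=E(\rho^3)\Big\{\frac{\gamma_X}6\operatorname{tr}(w^3)+\gamma_X'\sum_{i<j}w_{ij}^3\Big\},\qquad w\in\mathcal H,
$$

where

$$
\gamma_X=\frac{\operatorname{tr}\Sigma^3}{(\operatorname{tr}\Sigma^2)^{3/2}},\qquad
\gamma_X'=\eta+\frac{\sum_k(EX_k^3)^2}{6p^{3/2}}.
$$

Both coefficients are of order $p^{-1/2}$, and $\gamma_X=p^{-1/2}$ for iid coordinates. Hence

$$
|K_X(u,v,w)|\lesssim p^{-1/2}\|u\|\,|v|\,|w|,\qquad u,v,w\in\mathcal H.
\tag{2.1}
$$

Errors will be measured by

$$
\mathcal E(x)=\frac{(n+\|x\|^2)(n^2+|x|^2)}p+\frac{|x|^6}{p^2}.
$$

For $w\in\mathbb S$ we have $n-3\le\|w\|^2\le2\nu$. Thus, when $n^3\le p$,

$$
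\delta^2\le\mathcal E(w)\asymp\frac{n^2\|w\|^2}{p}\lesssim\frac{n^4}p,\qquad
|K_X(w)|\lesssim\frac{n^3}{\sqrt p}.
\tag{2.2}
$$

### 2.3. Motivation

With $n=10$ and $\mathcal R_n^*=0.9$, the Student $p$-value is about $4\times10^{-14}$. The smallest possible permutation $p$-value is about $3\times10^{-7}$. To decide whether the first number can be taken at face value, we study

$$
\Delta_n=\sup_{0<\alpha<1}\Big|\frac{P(\mathcal T_n>t_\alpha)}\alpha-1\Big|
$$

under independence. Given $W_Y$, the rejection region is a spherical cap for $W_X$, and it shrinks to a point as $\alpha\to0$. We therefore need to estimate the density of $W_X$.

## 3. The $t$-test at all significance levels

We begin with the Gram matrix. Let $\kappa_j(x)$ be the average over $k$ of the $j$th cumulant of $\langle x,\zeta_k\rangle$. Put

$$
\ell(x)=E\kappa_3(x,G,G),\qquad H(x)=\frac{\kappa_3(x)-3\ell(x)}{6\sqrt p}.
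$$

In what follows, $c_0\in(0,1)$ is a sufficiently small constant depending only on $M$.

**Proposition 1.** *Suppose that $\mathbf X$ satisfies Condition A and $n^3\le c_0p$. Then $Z$ has a continuous density $h$, and the following hold.*

(i) *If $|x|\le2L$, then $h(x)=\varphi(x)e^{H(x)}\{1+O^*(\mathcal E(x))\}$.*

(ii) *If $|x|\ge L/2$, then $h(x)\le C^De^{-L|x|/8}$.*

(iii) *The total variation distance between $Z$ and $G$ is at most $C\sqrt{n^3/p}$.*

See Appendix A.3 for the proof. The next result passes from inner products to centered Euclidean distances.

**Proposition 2.** *Under the same assumptions, $W_X$ has a density $f_X$ with respect to $\omega$ such that, for every $w\in\mathbb S$,*

$$
f_X(w)=e^{K_X(w)}\{1+O^*(\mathcal E(w))\}.
$$

*In particular, if $n^6\le c_0p$, then*

$$
\sup_{w\in\mathbb S}|f_X(w)-1|\le C\frac{n^3}{\sqrt p}.
\tag{3.1}
$$

Proposition 2 is proved in Appendix A.4. Since it holds in every direction, the second sample is unrestricted.

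**Theorem 1.** *Suppose that $\mathbf X$ satisfies Condition A. Let $\mathbf b$ be any dissimilarity matrix that is independent of the $\mathbf X$ sample and has $\Pi\mathbf b\ne0$.*

(i) *If $n^3\le c_0p$, the conditional density of $\mathcal R_n^*$ given $\mathbf b$ is*

$$
b_\nu(r)\exp\{P_\nu(r)K_X(W_Y)\}\,\{1+O^*(\mathcal E(W_Y))\},\qquad -1<r<1,
$$

*where $P_\nu(r)=r^3-3r(1-r^2)/(\nu-1)$.*

(ii) *If $n^6\le c_0p$, then for every $\alpha\in(0,1)$,*

$$
\Big|\frac{P(\mathcal T_n>t_\alpha\mid\mathbf b)}{\alpha}-1\Big|\le C\frac{n^3}{\sqrt p}.
$$

See Appendix A.5 for the proof. When $\mathbf Y$ is also high dimensional, $W_Y$ is unlikely to point in a direction where the correction is large.

**Lemma 1.** *Suppose that $\mathbf X$ and $\mathbf Y$ satisfy Condition A, $n^3\le c_0p$ and $q\le\Lambda n^3$. Then $K_X(W_Y)/\varepsilon$ and $\mathcal E(W_Y)/\varepsilon^2$ are subexponential, with constants depending only on $M$ and $\Lambda$.*

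The proof is in Appendix A.6. We can now state the main result.

**Theorem 2.** *Suppose that $\mathbf X$ and $\mathbf Y$ are independent and satisfy Condition A.*

(i) *There are $c_1,C>0$, depending only on $M$, such that for all $p,q\ge1$ and $n\ge4$ with $n^3\le c_1\sqrt{pq}$,*

$$
\Delta_n\le C\frac{n^3}{\sqrt{pq}}.
$$

(ii) *If $M$ is fixed, $n,p,q\to\infty$ and $n^6=o(pq)$, then uniformly in $\alpha\in(0,1)$,*

$$
\frac{P(\mathcal T_n>t_\alpha)}{\alpha}
=1+\frac{\gamma_X\gamma_Yn^3}{6}\big\{(r_\alpha)_+^3+o(1)\big\}.
$$

*In particular, $\Delta_n\sim\gamma_X\gamma_Yn^3/6$.*

**Corollary 1.** *Suppose that $\mathbf X$ and $\mathbf Y$ are independent and satisfy Condition A with a fixed $M$. Let $p,q\to\infty$, and let $n\ge4$ vary in any way. Then*

$$
\max_{4\le m\le n}\Delta_m\to0\qquad\text{if and only if}\qquad n^6=o(pq).
$$

Both statements are proved in Appendix A.7. Two examples show the limits of these results.

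**Example 1 (Two groups).** Let $\mathbf b$ be the distance matrix of fixed labels $s_i=\pm1$ with $\sum s_i=0$. Then $W_Y$ is a multiple of the matrix with off-diagonal entries $s_is_j+1/(n-1)$, and the multiple tends to one as $n\to\infty$. Hence $\operatorname{tr}(W_Y^3)\sim n^3$, while the sum of the cubed entries is $O(n^2)$.

Suppose that $n\to\infty$ and $n^6=o(p)$. Letting $r\to1$ in Theorem 1(i) shows that the relative error at the smallest levels is asymptotic to $\gamma_Xn^3/6$. The order in Theorem 1(ii) therefore cannot be improved.

**Example 2 (Discrete coordinates).** Some smoothness is necessary. If $p=q$ and all coordinates are random signs, then with positive probability the two samples coincide and have a nonzero centered matrix. On this event $\mathcal R_n^*=1$ and the test rejects at every level, so $\Delta_n=\infty$. Adding independent uniform noise of fixed width to each coordinate preserves the null hypothesis and restores Condition A.

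## 4. Application to multiple testing and regression

Since the bounds do not depend on the level, they also do not depend on the number of hypotheses. The following is immediate from the union bound.

**Corollary 2.** *Apply the $t$-test to $m$ pairs of vectors, each at level $\alpha/m$. Suppose that every independent pair satisfies the assumptions of Theorem 2(i), with common $M,n,p,q$. Then the familywise error rate is at most $\alpha(1+Cn^3/\sqrt{pq})$. This holds for every $m$ and under any dependence among the tests.*

Inequality (3.1) applies to all Borel subsets of $\mathbb S$. It therefore transfers other normal theory procedures to distance matrices.

**Corollary 3.** *Suppose that $\mathbf X$ satisfies Condition A and $n^6\le c_0p$. Let $\mathbf b_1,\dots,\mathbf b_k$ be dissimilarity matrices that are jointly independent of the $\mathbf X$ sample. Consider a test based on these matrices and on $\Pi\mathbf a$, and suppose that it is invariant under positive scaling of $\Pi\mathbf a$. If it has size $\alpha$ when $\Pi\mathbf a$ is replaced by an independent standard normal vector in $\mathcal H$, then its true size is $\alpha\{1+O(n^3/\sqrt p)\}$.*

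For example, regress $\Pi\mathbf a$ on $k<\nu$ linearly independent matrices $\Pi\mathbf b_j$. Corollary 3 covers the overall $F_{k,\nu-k}$ test and the $t_{\nu-k}$ tests of the coefficients. For $k=2$, the latter are tests based on the partial distance correlation of [15]. The null hypothesis here is independence of $\mathbf X$ from all the predictors together.

## 5. Summary

For independent sub-Gaussian coordinates with bounded densities, the Student approximation of Székely and Rizzo has a small relative error over its entire upper tail, provided that $n^6$ is small compared with $pq$. As $n,p,q$ grow with $n^6=o(pq)$, the worst relative error is asymptotic to $\gamma_X\gamma_Yn^3/6$, and the test errs by rejecting too often. If $n^6$ is small compared with $p$, no distributional assumption on the second vector is needed.

We have not computed the constants in the finite-sample bounds. The results do not cover general dependence among non-Gaussian coordinates, nor do they determine which levels remain accurate when $n^3$ exceeds both dimensions.

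## Appendix. Proofs of statements

The constant $c_0$ is chosen after the other constants in Propositions 1 and 2 and Theorem 1. The inequality $n^3\le c_0p$ makes $p$ and $L^2/D$ as large as we wish. It also makes $\delta$ and $L\sqrt{n/p}$ as small as we wish.

### A.1. Standard inequalities and an averaging lemma

Let $\xi$ have independent, centered, uniformly sub-Gaussian coordinates. The Hanson–Wright inequality [17, Theorem 6.2.1] states that

$$
P\{|\xi^TS\xi-E\xi^TS\xi|>t\}\le2\exp\{-c\min(t^2/\|S\|_F^2,\ t/\|S\|_{\rm op})\}.
$$

Thus $\langle a,\zeta_k\rangle/|a|$ is subexponential. For a set $I$ of $m$ coordinates, Bernstein's inequality gives

$$
\Big\|\sum_{k\in I}\langle a,\zeta_k\rangle\Big\|_{L^j}\lesssim|a|(\sqrt{mj}+j).
\tag{A.1}
$$

Applied on a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points, it also gives

$$
P\Big\{\Big\|\sum_{k\in I}\zeta_k\Big\|_{\rm op}>C\big(\sqrt{m(n+t)}+n+t\big)\Big\}\le2e^{-t}.
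\tag{A.2}
$$

Similarly, $P\{\|G\|^2>C(n+t)\}\le2e^{-t}$.

For a matrix $x$ with zero diagonal, row sums $x_{i\cdot}$ and total $x_{\cdot\cdot}$,

$$
(\Pi x)_{ij}=x_{ij}-\frac{x_{i\cdot}+x_{j\cdot}}{n-2}+\frac{x_{\cdot\cdot}}{(n-1)(n-2)},\qquad i\ne j.
$$

Deleting a diagonal at most doubles the operator norm, so $\|\Pi x\|\lesssim\|x\|_{\rm op}$ for every $x$. Also, an element of $\mathcal H$ averages to zero over permutations of the indices. Consequently, *every permutation invariant linear functional vanishes on $\mathcal H$*.

For $n\ge5$, let $w'$ be uniform on $\mathbb S$, or on the intersection of $\mathbb S$ with a hyperplane through the origin. Its law satisfies a logarithmic Sobolev inequality with an absolute constant. By [2, Theorem 2.1], every smooth real $F$ then satisfies

$$
Ee^{F(w')-EF(w')}\le Ee^{C|\nabla F(w')|^2}.
\tag{A.3}
$$

Applying this to linear $F$ and using the same net shows that $\|w'\|^2/n$ is subexponential.

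**Lemma 2.** *Let $t>0$. Let $A$ be a complex random variable with $EA=0$ and $\|A\|_{L^4}^2\lesssim t$, and let $B\ge0$ satisfy $\|B\|_{L^2}\lesssim t$. Let $\Omega$ be an event with $P(\Omega^c)\lesssim t$, on which $\theta=O^*(B)$. Suppose that, for a sufficiently large constant $\lambda$,*

$$
E[1_\Omega e^{\lambda\operatorname{Re}A}]+E[1_\Omega e^{\lambda B}]\lesssim e^{Ct}.
$$

*Then $E[1_\Omega e^A(1+\theta)]=1+O^*(t)$.*

**Proof.** On $\Omega$,

$$
|e^A(1+\theta)-1-A|\lesssim(|A|^2+B)(1+e^{\operatorname{Re}A})e^{CB}.
$$

By Hölder's inequality, the right side has integral $O^*(t)$ over $\Omega$. Finally,

$$
|E[1_{\Omega^c}(1+A)]|\le P(\Omega^c)+\|A\|_{L^2}P(\Omega^c)^{1/2}\lesssim t.\qquad\square
$$

### A.2. Cumulants and characteristic functions

**Lemma 3.** *For complex symmetric matrices $a,b,d$,*

$$
|\kappa_3(a,b,d)|\lesssim\|a\||b||d|,\qquad
|\kappa_4(a)|\lesssim\|a\|^2|a|^2,\qquad
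|\kappa_5(a)|\lesssim\|a\||a|^4.
$$

**Proof.** Fix $k$ and put $\xi=(X_{1k},\dots,X_{nk})$. Up to a constant, $\langle a,\zeta_k\rangle=\xi^TS\xi$, where $S_{ij}=a_{ij}/2$ for $i\ne j$ and $S_{ii}=a_{ii}/\beta$. The norms of $S$ and $a$ are comparable.

By the formula for cumulants of products [12], the $j$th cumulant of $\xi^TS\xi$ is a finite linear combination, with bounded coefficients, of sums

$$
\sum_{(i_v)}\ \prod_{\text{edges }uv}S_{i_ui_v}.
$$

Each sum belongs to a connected multigraph with $j$ edges and minimum degree at least two. Loops are allowed, and the indices are unrestricted.

Every index occurs in at least two factors. Repeated use of the Cauchy–Schwarz inequality therefore bounds the sum by the product of the $\ell^2$ norms of its factors. A loop contributes at most $\|S\|$, and any other edge contributes $\|S\|_F$.

For $j\ge3$, one factor $\|S\|_F$, if present, can be replaced by $\|S\|_{\rm op}$. If some vertex lies on exactly two edges, sum over its index first. By connectedness, every remaining index still occurs in at least two factors. If every vertex lies on at least three edges, bound one edge by the largest entry of $S$.

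This proves the bound for $\kappa_5$. It also handles the graphs for $\kappa_4$ that have a loop. The four graphs without loops give

$$
\operatorname{tr}S^4,\qquad\sum_i(S^2)_{ii}^2,\qquad\sum_{i,j}S_{ij}^2(S^2)_{ij},\qquad\sum_{i,j}S_{ij}^4.
$$

Each has modulus at most $\|S\|_{\rm op}^2\|S\|_F^2$.

For the trilinear form $\kappa_3$, the sums are, up to the order of $S,S',S''$,

$$
\operatorname{tr}(SS'S''),\quad\sum S_{ij}S'_{ij}S''_{ij},\quad
\sum S_{ii}S'_{ij}S''_{ij},\quad\sum S_{ii}S'_{ij}S''_{jj},\quad\sum S_{ii}S'_{ii}S''_{ii}.
$$

Each is bounded by the norm $\|\cdot\|$ of any chosen argument times the Frobenius norms of the other two. $\square$

In particular, $|\ell(x)|\lesssim|x|\,E(\|G\||G|)\lesssim n^{3/2}|x|$.

**Lemma 4.** *For every $s_0>0$ there is $c>0$, depending only on $s_0$ and $M$, such that $|Ee^{i\langle s,\zeta_k\rangle}|\le1-c$ for all real $s$ with $|s|\ge s_0$.*

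**Proof.** The laws of $X_k$ and $X_k^2$ each dominate a measure of mass at least $1/2$ with bounded support and bounded density. For small $c$, and for any $t\ne0$ and $\vartheta$, this measure gives mass at most $1/4$ to the set

$$
\{x:\operatorname{dist}(tx+\vartheta,2\pi\mathbb Z)\le c\min(1,|t|)\}.
$$

Both characteristic functions are therefore bounded in modulus by $\exp\{-c\min(1,t^2)\}$.

Write $s=s'+s''$, where $s'$ is the diagonal part. Then

$$
|Ee^{i\langle s,\zeta_k\rangle}|\le\exp\{-c\min(1,|s'|^2)\}+C|s''|.
$$

This proves the claim when $|s''|$ is below a small constant.

Otherwise, choose a partition $I\cup J$ of $\{1,\dots,n\}$ for which the block $S=(s_{ij})_{i\in I,j\in J}$ has $\|S\|_F^2\ge|s''|^2/2$. Let $\tilde\xi$ be the difference of two independent copies of $\xi$. Two applications of the Cauchy–Schwarz inequality give

$$
|Ee^{i\langle s,\zeta_k\rangle}|^4\le Ee^{i\tilde\xi_I^TS\tilde\xi_J}
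\le E\exp\{-c\min(1,|S\tilde\xi_J|^2)\}.
$$

By the Paley–Zygmund inequality, $|S\tilde\xi_J|\ge c\|S\|_F$ with probability at least $c$. $\square$

### A.3. Proof of Proposition 1

Let $\mathcal M(a)=Ee^{\langle a,Z\rangle}$. On a complex ball of fixed small radius, each function $\log Ee^{\langle a,\zeta_k\rangle}$ is analytic and bounded. Apply Cauchy's estimates on complex lines. For a small $c_2$ and $|a|\le2c_2\sqrt p$, they give

$$
\mathcal M(a)=e^{\langle a,a\rangle/2+\psi(a)},\qquad|\psi(a)|\le|a|^2/40.
\tag{A.4}
$$

Expanding through order five and using Lemma 3, we also get

$$
\Big|\psi(a)-\frac{\kappa_3(a)}{6\sqrt p}\Big|\lesssim
B(a):=\frac{\|a\|^2|a|^2}p+\frac{|a|^6}{p^2}.
\tag{A.5}
$$

Here the bound on the fifth order term is the geometric mean of the two terms of $B(a)$.

*Large frequencies.* Fix a real $x$ with $|x|\le2L$. We claim that

$$
\int_{|t|>c_2\sqrt p}|\mathcal M(x+it)|\,dt\le e^{-cp}.
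\tag{A.6}
$$

On this region, Lemma 4 bounds each of the $p$ factors of $\mathcal M$ by $1-c+C|x|/\sqrt p\le1-c/2$.

To obtain integrability, set aside two groups of $n+1$ coordinates. Under $S\mapsto SS^T$, Lebesgue measure on $n\times(n+1)$ matrices is mapped to the constant density $\pi^{D}/\Gamma_n((n+1)/2)\le C^D$ on the positive definite cone [1, Lemma 13.3.1]. Here $\Gamma_n$ is the multivariate gamma function.

The contribution of either group to $Z$ thus has a density bounded by $(Cp)^D$. Its moment generating function at $2x$ is at most $\exp(Cn|x|^2/p)\le C$. By Plancherel's theorem, the corresponding factor of $\mathcal M(x+it)$ has squared $L^2(dt)$ norm at most $(Cp)^D$.

The integral in (A.6) is therefore at most $(Cp)^D(1-c/2)^{p-2n-2}$. Since $D\le p^{2/3}$, the claim follows.

Fourier inversion now shows that $h$ is continuous and that, for every $z$,

$$
h(z)=(2\pi)^{-D}\int e^{-\langle x+it,z\rangle}\mathcal M(x+it)\,dt.
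\tag{A.7}
$$

*Proof of (ii).* By (A.4), (A.6) and (A.7), $h(z)\le C^D\exp(|x|^2-\langle x,z\rangle)$. Take $x=Lz/(4|z|)$.

*Proof of (i).* Take $z=x$ in (A.7) and divide by $\varphi(x)$. For $|t|\le c_2\sqrt p$, the integrand becomes $\varphi(t)e^{\psi(x+it)}$. If also $|t|>L$, then $|\psi(x+it)|\le|t|^2/8$, so this region contributes at most $2^{D/2}e^{-L^2/8}$. With $\Omega=\{|G|\le L\}$, we obtain

$$
\frac{h(x)}{\varphi(x)}=E[1_\Omega e^{\psi(x+iG)}]+O(e^{-cL^2}).
$$

Since $|H(x)|\lesssim\sqrt p$ and $L^2=p^{2/3}$, the last term is $e^{H(x)}O(1/p)$.

Put $A=\kappa_3(x+iG)/(6\sqrt p)-H(x)$ and $B=B(x+iG)$. We check the conditions of Lemma 2 with $t=\mathcal E(x)$. Clearly $EA=0$, $\|B\|_{L^2}\lesssim\mathcal E(x)$ and $P(\Omega^c)\lesssim1/p$. Lemma 3 gives $|\nabla_GA|^2\lesssim B$, so the Gaussian Poincaré inequality in $L^4$ gives $\|A\|_{L^4}^2\lesssim\mathcal E(x)$.

Next,

$$
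\operatorname{Re}A=-\frac{\kappa_3(x,G,G)-\ell(x)}{2\sqrt p}
$$

is a centered Gaussian quadratic form. Its matrix has operator norm $O(\|x\|/\sqrt p)=O(p^{-1/6})$, and hence squared Frobenius norm $O(D\|x\|^2/p)$. Thus $Ee^{\lambda\operatorname{Re}A}\le e^{C\mathcal E(x)}$. Finally, on $\Omega$,

$$
B\lesssim1+\mathcal E(x)+\frac{\|x\|^2}{p}|G|^2+p^{-1/3}\|G\|^2.
$$

Since $n\le p^{1/3}$, it follows that $E[1_\Omega e^{\lambda B}]\lesssim e^{C\mathcal E(x)}$. Lemma 2 and (A.5) prove (i).

*Proof of (iii).* By (i), the total variation distance satisfies

$$
E\Big(1-\frac{h(G)}{\varphi(G)}\Big)_+\lesssim E|H(G)|+E\mathcal E(G)+P(|G|>2L).
$$

The last two terms are $O(\delta^2)$. The function $H$ is odd, and $|\nabla H(x)|\lesssim(\|x\||x|+n^{3/2})/\sqrt p$. The Poincaré inequality gives $E|H(G)|\lesssim\delta$. $\square$

### A.4. Proof of Proposition 2

*Step 1. A change of variables.* For $i<j$, put

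$$
d_{ij}(x)=x_{ij}-\tfrac\beta2(x_{ii}+x_{jj}).
$$

Let $Q(x)$ be the matrix with zero diagonal and off-diagonal entries $d_{ij}(x)^2$. Then

$$
|Q(x)|^2\lesssim\|x\|^2|x|^2+n\sum_ix_{ii}^4\lesssim n|x|^4,
\qquad\text{so}\qquad 4\eta|Q(x)|\le|x|^2/L.
\tag{A.8}
$$

We have $|\mathbf X_i-\mathbf X_j|^2=2p\tau\{1-4\eta d_{ij}(Z)\}$. Define $y_{ij}$ by

$$
|\mathbf X_i-\mathbf X_j|=\sqrt{2p\tau}\,(1-2\eta y_{ij}).
$$

Then $d_{ij}(Z)=y_{ij}-\eta y_{ij}^2$. Let $\Xi$ have the diagonal of $Z$ and off-diagonal entries $Z_{ij}+\eta y_{ij}^2$. It follows that

$$
d_{ij}(\Xi)=y_{ij},\qquad Z=\Xi-\eta Q(\Xi),\qquad W_X=\sqrt\nu\,\Pi\Xi/|\Pi\Xi|.
$$

The map $x\mapsto z=x-\eta Q(x)$ is injective on the region where all $d_{ij}(x)<1/(2\eta)$. The density of $\Xi$ vanishes outside this region. Inside it, the density is

$$
g(x)=h(z)\prod_{i<j}\{1-2\eta d_{ij}(x)\},
$$

and

$$
|d_{ij}(x)|\le2|d_{ij}(z)|.
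\tag{A.9}
$$

Let $v$ be standard normal in the $2n$-dimensional space $\mathcal H^\perp$, independent of $\rho$. Polar coordinates in $\mathcal H$ give

$$
f_X(w)=E\,\frac{g(\rho w+v)}{\varphi(\rho w+v)}.
\tag{A.10}
$$

*Step 2. The region $|x|>L$.* By (A.8) and (A.9), $|x|\le|z|+|z|^2/L$. Thus $|x|>L$ implies $|z|>L/2$ and $|z|^2\ge L|x|/3$. The Jacobian is at most

$$
\exp\Big\{4\eta\sum_{i<j}|d_{ij}(z)|\Big\}\le e^{C\delta|z|}.
$$

Proposition 1(ii) now gives $g(x)\le C^D\exp\{-cL^2(|x|/L)^{1/2}\}$.

This bound is radial, so its contribution to (A.10) equals its Lebesgue integral over $|x|>L$. That integral is at most

$$
\Big(\frac{CL^2}{D}\Big)^{D/2}\int_1^\infty s^{D-1}e^{-cL^2\sqrt s}\,ds\le e^{-c'L^2},
$$

because $L^2/D$ is large. Since $|K_X(w)|\lesssim\sqrt p$, the contribution is $e^{K_X(w)}O(1/p)$.

*Step 3. The region $|x|\le L$.* Here $|z-x|\le|x|$ and $2\eta|d_{ij}(x)|\le1/2$. Put

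$$
B(x)=\mathcal E(x)+\frac np\sum_ix_{ii}^4.
$$

By (A.8), each of $\eta^2|Q(x)|^2$, $\eta^2\sum d_{ij}(x)^2$ and $\mathcal E(z)$ is $O(B(x))$. Lemma 3 gives

$$
|H(z)-H(x)|\lesssim\frac{\|x\|^2|x|^2+|Q(x)|^2+n^3}{p}\lesssim B(x).
$$

Apply Proposition 1(i), and expand $|z|^2$ and the logarithm of the Jacobian. This yields

$$
\frac{g(x)}{\varphi(x)}=e^{F(x)}\{1+O^*(B(x))\},\qquad
F(x)=H(x)+\eta\sum_{i<j}\big\{x_{ij}d_{ij}(x)^2-2d_{ij}(x)\big\}.
$$

The polynomial $F$ is odd and permutation invariant. Let $F_3$ be its cubic part. For $w\in\mathcal H$,

$$
E\langle w,\zeta_k\rangle^3=\sigma_k^6\operatorname{tr}(w^3)+(EX_k^3)^2\sum_{i<j}w_{ij}^3.
$$

Hence $K_X(w)=E(\rho^3)F_3(w)$.

*Step 4. Averaging.* Fix $w\in\mathbb S$, and write

$$
x=\rho w+v,\qquad t=\mathcal E(w),\qquad A=F(x)-K_X(w),\qquad\Omega=\{|x|\le L\}.
$$

The terms of $F(x)$ that are odd in $v$ have mean zero. The terms linear in $w$ have an expectation that is an invariant linear functional of $w$, and so is zero. Therefore $EA=0$.

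Choose orthonormal coordinates $u_1,\dots,u_n,u_1',\dots,u_n'$ for $v$ by setting $v_{ii}=u_i$ and $v_{ij}=m_i+m_j$, where

$$
m=\{(n-2)I+\mathbf 1\mathbf 1^T\}^{-1/2}u'.
$$

Then $|v_{ij}|\lesssim n^{-1/2}(|u_i'|+|u_j'|+|\bar u'|)$ for $i\neq j$, where $\bar u'$ is the mean of the $u_i'$. Put $S=\sum_i(|u_i|^3+|u_i'|^3)$.

Write $A=A_0+A_1+A_2+A_3$ according to the degree in $v$. We claim that:

- $A_0=\{\rho^3-E(\rho^3)\}F_3(w)$, where $|F_3(w)|\lesssim n\sqrt t$;
- $A_1$ is a linear functional of $v$ with norm $O((1+\rho^2)\sqrt t)$;
- $|A_2|\lesssim\rho\|w\||v|^2/\sqrt p$;
- $|A_3|\lesssim\sqrt{n/p}\,S$.

For the terms coming from $\kappa_3$, these bounds follow from Lemma 3 and $|v|^3\lesssim\sqrt n\,S$. The linear part of $F$ has norm $O(\delta)$. It remains to consider $\sum x_{ij}d_{ij}(x)^2$.

Its part of degree one in $v$ is

$$
\rho^2\Big\{3\sum_{i<j}w_{ij}^2v_{ij}-\beta\sum_i(w^2)_{ii}v_{ii}\Big\},
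$$

which has norm $O(\rho^2\|w\||w|)$. Its part of degree two is $\rho$ times a bounded linear combination of

$$
\sum w_{ij}v_{ij}^2,\qquad\sum w_{ij}v_{ij}v_{ii},\qquad
\sum w_{ij}v_{ii}v_{jj},\qquad\sum w_{ij}v_{ii}^2,
$$

with sums over $i\ne j$. The first three are $O(\|w\||v|^2)$, and the last vanishes because $w$ has zero row sums. Its part of degree three is $O(\sqrt n\,S)$ by the bound on $v_{ij}$. This proves the claim.

The variable $s=\sqrt\nu(\rho-1)$ is sub-Gaussian with an absolute constant. The four bounds therefore give $\|A\|_{L^4}^2\lesssim t$. Also $\|B(x)\|_{L^2}\lesssim t$ and $P(\Omega^c)\lesssim1/p$.

It remains to check the exponential moments. On $\Omega$, each of $|s|$, $\rho\|w\|$, $|u_i|$ and $|u_i'|$ is $O(L)$. Since $t\lesssim n^4/p$,

$$
\rho^4t\lesssim t+p^{-1/3}s^2,\qquad
|A_0|\lesssim\sqrt t\,(1+|s|)+p^{-1/6}s^2.
\tag{A.11}
$$

Fix a constant $\lambda$. Given $\rho\le L/\sqrt\nu$, Gaussian integration bounds the expectations of $e^{\lambda A_1}$ and $e^{\lambda|A_2|}$ by $C\exp\{C(1+\rho^4)t\}$. Because $L\sqrt{n/p}$ is small, independence of the $2n$ coordinates gives

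$$
E[1_\Omega e^{\lambda\sqrt{n/p}\,S}]\le(1+C\sqrt{n/p})^{2n}\le C.
$$

Finally, on $\Omega$,

$$
B(x)\lesssim1+p^{-1/3}|v|^2+(1+\rho^4)t+\sqrt{n/p}\,S.
$$

These estimates, (A.11) and Hölder's inequality verify the last condition of Lemma 2. The lemma and Step 2 give the formula for $f_X$. Inequality (3.1) follows from (2.2). $\square$

### A.5. Proof of Theorem 1

Condition on $W_Y=w$. Let $w'$ be uniform on $\mathbb S\cap w^\perp$, and put $W=rw+\sqrt{1-r^2}\,w'$. The conditional density of $\mathcal R_n^*$ is $b_\nu(r)Ef_X(W)$.

The trace of $K_X(w,\cdot,\cdot)$ on $\mathcal H$ is an invariant linear functional of $w$, so it vanishes. Hence $EK_X(w,w',w')=-K_X(w)/(\nu-1)$, and

$$
EK_X(W)=P_\nu(r)K_X(w).
\tag{A.12}
$$

Put $A=K_X(W)-EK_X(W)$ and $t=\mathcal E(w)\ge\delta^2$. By (2.1) and (2.2),

$$
|\nabla_{w'}A|^2\lesssim\mathcal E(W)\lesssim t+\delta^2\|w'\|^2/n.
$$

For $n\ge5$, apply (A.3) to $\pm cA/\sqrt t$ and to $\lambda A$. This shows that $A/\sqrt t$ is subexponential and that $Ee^{\lambda A}\lesssim e^{Ct}$. For $n=4$, both facts follow from $|A|\lesssim p^{-1/2}$.

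Lemma 2 with $B=\mathcal E(W)$, together with Proposition 2, proves (i). Statement (ii) follows by integrating (3.1) over the rejection cap. $\square$

The same argument on all of $\mathbb S$ shows that $K_X/\delta$ and $\mathcal E/\delta^2$ are subexponential under $\omega$. Proposition 2 therefore gives, for $n^3\le c_0p$,

$$
\|K_X\|_{L^2(\omega)}\lesssim\delta,\qquad
\|f_X-1-K_X\|_{L^2(\omega)}\lesssim\delta^2.
\tag{A.13}
$$

### A.6. Proof of Lemma 1

In this proof, $Z$, $\zeta_k$, $\Xi$, $Q$ and $\eta$ are formed from the $\mathbf Y$ sample, and constants may depend on $\Lambda$. Put $V=\Pi Z$, $J=\eta\Pi Q(\Xi)$ and $K=\sqrt p\,K_X$. Then

$$
W_Y=\sqrt\nu\,\frac{V+J}{|V+J|}.
$$

It suffices to show that for every integer $j\ge1$, with probability at least $1-Ce^{-j}$,

$$
\|W_Y\|^2\lesssim\frac{jn^4}q,\qquad|K(W_Y)|\lesssim\frac{jn^3}{\sqrt q}.
\tag{A.14}
$$

For $j>c_3\sqrt q$, these bounds hold surely. We may thus assume that $j\le c_3\sqrt q\le n^{3/2}$, with $c_3$ small.

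*The norms.* By (A.9), (A.1) and Minkowski's inequality, the $L^{2j}$ norm of $|J|$ is $O(nj/\sqrt q)$. Together with (A.2), this shows that with probability at least $1-Ce^{-j}$,

$$
|J|\lesssim\frac{nj}{\sqrt q},\qquad\|V\|\lesssim\sqrt{n+j}+\frac n{\sqrt q}.
\tag{A.15}
$$

To bound $|V|$ from below, let $l=\lfloor n/4\rfloor$ and form $2l$ disjoint pairs of observations. Let $S$ and $S'$ be the $l\times q$ matrices whose rows are the differences within the first $l$ and the last $l$ pairs. The entries of $SS'^T/(2\sqrt q)$ are coordinates of $Z$ along orthonormal vectors of $\mathcal H$. Thus

$$
|V|^2\ge\|SS'^T\|_F^2/(4q).
$$

With probability at least $1-Ce^{-cq}$, we have $\|S\|_F^2\ge clq$ and $\|S\|_{\rm op}^2\le C(l+q)$. Given such an $S$, the Hanson–Wright inequality gives $\|SS'^T\|_F^2\ge cl^2q$, except with probability $2e^{-cl\min(l,q)}$.

Hence $|V|\ge cn$ with probability at least $1-Ce^{-j}$. Since $c_3$ is small, (A.15) then gives $|V+J|\ge cn/2$. On these events,

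$$
\|W_Y\|\lesssim\sqrt{n+j}+nj/\sqrt q.
$$

This proves the first bound in (A.14), because $q\lesssim n^3$. If $q\le n+j$, then $q\lesssim n$, and the second bound follows from $|K(W_Y)|\lesssim n^2\|W_Y\|$.

*The cubic form when $q>m_0:=n+j$.* By (A.15), $\|V\||V|\lesssim\sqrt n\,m_0\lesssim n^2$ and $\|V\|+|J|\lesssim n$. Hence

$$
|K(V+J)-K(V)|\lesssim|J|\big(\|V\||V|+\|V\||J|+|J|^2\big)\lesssim jn^3/\sqrt q.
\tag{A.16}
$$

To bound $K(V)$, put $V_I=\sum_{k\in I}\Pi\zeta_k$. Starting from $\{1,\dots,q\}$, repeatedly split every block of size at least $2m_0$ into two nearly equal blocks $I$ and $I'$. At each split,

$$
K(V_I+V_{I'})=K(V_I)+K(V_{I'})+3K(V_I,V_I,V_{I'})+3K(V_I,V_{I'},V_{I'}).
$$

For a block of size $m\ge m_0$, (A.2) shows that the $L^{3j}$ norm of $\|V_I\|$ is $O(\sqrt{mm_0})$.

Given $V_I$, the first cross term is a linear functional of $V_{I'}$ with norm $O(\sqrt n\,\|V_I\|^2)$. The second is treated symmetrically. By (A.1), the cross terms from splitting a block of size $m$ have $L^j$ norm $O(\sqrt{nj}\,m_0m^{3/2})$. Summing over all splits gives a geometric series of total $O(\sqrt{nj}\,m_0q^{3/2})$.

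There are at most $q/m_0$ final blocks, and each contributes $O(nm_0^3)$. Dividing by $q^{3/2}$, we obtain

$$
\|K(V)\|_{L^j}\lesssim\sqrt{nj}\,(n+j)+\frac{n(n+j)^2}{\sqrt q}\lesssim\frac{jn^3}{\sqrt q}.
\tag{A.17}
$$

Markov's inequality, (A.16) and the lower bound on $|V+J|$ complete the proof. $\square$

### A.7. Proofs of Theorem 2 and Corollary 1

By symmetry, assume that $q\le p$. Then $\delta^2\le\varepsilon$, so $n^3\le c_0p$ if $c_1$ is small. Put $\delta_Y=\sqrt{n^3/q}$, so that $\varepsilon=\delta\delta_Y$. Write the density of $\mathcal R_n^*$ as $b_\nu(r)m(r)$, and put $\mu=EK_X(W_Y)$.

*Proof of (i).* We show that, uniformly in $r$,

$$
m(r)=1+P_\nu(r)\mu+O(\varepsilon^{3/2}),\qquad|\mu|\lesssim\varepsilon.
\tag{A.18}
$$

If $q\le n^3/c_0$, average Theorem 1(i) over $W_Y$. For $c_1$ small, Lemma 1 gives (A.18) with the smaller error $O(\varepsilon^2)$.

If $q>n^3/c_0$, both directions have densities. Let $(w,W)$ be a pair of independent uniform points of $\mathbb S$, conditioned on $\langle w,W\rangle=\nu r$. Each point has the law $\omega$, and $m(r)=E[f_Y(w)f_X(W)]$. The function $f_X-1-K_X$ has mean zero. By (A.12),

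$$
m(r)=1+P_\nu(r)\mu+E\big[\{f_Y(w)-1\}\{f_X(W)-1-K_X(W)\}\big].
$$

By (A.13) and the Cauchy–Schwarz inequality, the last term is $O(\delta_Y\delta^2)=O(\varepsilon^{3/2})$. In the same way,

$$
\mu=\int K_XK_Y\,d\omega+O(\varepsilon\delta_Y)=O(\varepsilon).
\tag{A.19}
$$

This proves (A.18). Integration against $b_\nu$ over $(r_\alpha,1)$ proves (i).

*Proof of (ii).* We first show that

$$
\mu=\gamma_X\gamma_Yn^3/6+o(\varepsilon).
\tag{A.20}
$$

By passing to subsequences, it is enough to treat two cases.

**Case 1: $q/n^3\to\infty$.** We evaluate the integral in (A.19). An invariant cubic form $F$ on $\mathcal H$ has zero traces. Wick's formula therefore gives

$$
\int F^2\,d\omega=\frac{6\|F\|_{\rm HS}^2}{E(\rho^6)},
$$

where $\|F\|_{\rm HS}$ is the Hilbert–Schmidt norm of its symmetric tensor.

On the space of all matrices with zero diagonal, the tensor of $\operatorname{tr}(w^3)$ has an entry one for each ordered triple of pairs that form a triangle. Its squared norm is $n(n-1)(n-2)$. Its slices are mutually orthogonal and have squared norm $2(n-2)$. Since $\mathcal H$ has codimension $n$ in this space, restriction to $\mathcal H$ reduces the squared norm by at most $6n(n-2)$. The tensor of $\sum_{i<j}w_{ij}^3$ has squared norm at most $n^2$. Consequently,

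$$
\int\{\operatorname{tr}(w^3)\}^2\,d\omega\sim6n^3,\qquad
\int\Big(\sum_{i<j}w_{ij}^3\Big)^2d\omega\lesssim n^2.
$$

Together with (A.19), this proves (A.20).

**Case 2: $q=O(n^3)$.** Use the notation of Appendix A.6. The sum $\sum_{i<j}Z_{ij}^2$ has mean $\nu+n$ and variance $O(n^3)$. It exceeds $|V|^2$ by a nonnegative variable of mean $n$. Since $|J|=O_P(n/\sqrt q)$, both $|V|^2/\nu$ and $|V+J|^2/\nu$ tend to one in probability.

Also $\|V\|=O_P(\sqrt n+n/\sqrt q)=o_P(n)$. The first inequality in (A.16) thus gives $K_X(V+J)-K_X(V)=o_P(\varepsilon)$.

The variable $K_X(V)/\varepsilon$ is bounded in $L^2$. For $q>n+2$, this is (A.17). For $q\le n+2$, it follows from (2.1), (A.2) and the bounded moments of the $Z_{ij}$. The variable $K_X(W_Y)/\varepsilon$ is bounded in $L^2$ by Lemma 1. The difference of these two variables tends to zero in probability, and hence in mean. Since the $\zeta_k$ are independent and centered,

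$$
\mu=EK_X(V)+o(\varepsilon)=q^{-3/2}\sum_{k=1}^qEK_X(\Pi\zeta_k)+o(\varepsilon).
$$

Let $\xi=(Y_{1k},\dots,Y_{nk})$, and let $\sigma_k^2$ now denote the variance of $Y_k$. In every fixed $L^j$ norm, the off-diagonal entries of $\Pi\zeta_k-\xi\xi^T$ are $O(n^{-1/2})$ and its diagonal entries are $O(1)$. Its Frobenius norm is thus $O(\sqrt n)$ in $L^j$. It follows that

$$
E\operatorname{tr}\{(\Pi\zeta_k)^3\}=E|\xi|^6+O(n^{5/2})=\sigma_k^6n^3+O(n^{5/2}),
$$

while $E\sum_{i<j}|(\Pi\zeta_k)_{ij}|^3\lesssim n^2$. Since $q^{-3/2}\sum_k\sigma_k^6=\gamma_Y$, (A.20) follows.

Now $P_\nu(r)\to r^3$ uniformly, and $\gamma_X\gamma_Yn^3\asymp\varepsilon$. By (A.18) and (A.20),

$$
m(r)=1+\frac{\gamma_X\gamma_Yn^3}{6}\{r^3+o(1)\}
$$

uniformly in $r$. Let $R$ have the density $b_\nu$, which is log-concave for $\nu\ge3$. For $r\ge0$,

$$
0\le E(R-r\mid R>r)\le E(R\mid R>0)\le\nu^{-1/2}.
$$

For $r<0$, we have $|E(R^3\mid R>r)|\le2E|R|^3\to0$. Thus $E(R^3\mid R>r)=r_+^3+o(1)$ uniformly in $r$. Integration over $(r_\alpha,1)$ proves (ii). $\square$

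*Proof of Corollary 1.* Sufficiency is Theorem 2(i). For necessity, suppose that $\Delta^*=\max_{4\le m\le n}\Delta_m\to0$, while $n^3/\sqrt{pq}$ stays bounded away from zero along a subsequence. Since $pq\to\infty$, we can choose $m\to\infty$ so that $m^3/\sqrt{pq}\to0$ and $\Delta^*=o(m^3/\sqrt{pq})$. Eventually $m\le n$ along the subsequence. Theorem 2(ii) gives $\Delta_m\asymp m^3/\sqrt{pq}$, which contradicts $\Delta_m\le\Delta^*$. $\square$
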